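# Finite termination of shrinking projection extragradient methods for polyhedral equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The shrinking projection extragradient method of Strodiot, Vuong and Nguyen converges whenever the dual equilibrium problem is solvable. We ask when it reaches a solution exactly. The problems considered are mixed variational inequalities on polyhedra of $\mathbb R^n$, given by a continuous mapping $F$ and a convex piecewise linear function. The method is run with the third or fourth linesearch of these authors. We prove that it stops after finitely many iterations on all such problems having a dual solution if and only if $-F$ is monotone. In particular, it solves every matrix game and every solvable linear program exactly, without any sharpness, uniqueness or nondegeneracy assumption. For skew-symmetric affine variational inequalities, a restarted version stops after a number of iterations that is linear in $n$ for fixed condition measures, and this order in $n$ is attained. For smooth variational inequalities, the third linesearch gives multistep superlinear convergence if the limit is an isolated solution with an error bound and the Jacobian there is negative semidefinite along the optimal face.

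**Keywords** Equilibrium problems · Shrinking projection methods · Extragradient methods · Finite termination · Matrix games · Superlinear convergence

## 1 Introduction

Consider a nonempty polyhedron $C\subset\mathbb R^n$, a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and a function $d$ that is the maximum of finitely many affine functions. Put

$$f(x,y)=\langle F(x),y-x\rangle+d(y)-d(x).$$

The equilibrium problem $EP(f,C)$ and its dual have the solution sets

$$S_E=\{x\in C\mid f(x,y)\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C\mid f(y,x)\le0\ \ \forall y\in C\}.$$

For $d=0$ this is a variational inequality. We call the problem *skew* when $F(x)=Ax+b$ with $A^T=-A$. A matrix game is skew, with $C$ a product of two simplices and $F(u,v)=(Mv,-M^Tu)$. So is the primal-dual form of the linear program $\min\{c^Tu\mid Mu\ge a,\ u\ge0\}$, with $C$ the nonnegative orthant and $F(u,v)=(c-M^Tv,\,Mu-a)$.

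Strodiot, Vuong and Nguyen [16] proposed an extragradient method in which each iteration produces a half-space containing $S_D$, called a cut. The current point is then projected onto the intersection of $C$ with all the cuts found so far. For four different linesearches, they proved convergence when $S_D\neq\emptyset$, with no monotonicity assumption. Their method extends that of Ye and He [19], and related methods appear in [4, 6]. It contains an exact stopping test, but the analysis in [16] concerns the case where this test is never met. Our question is *for which problems the test must be met*.

To our knowledge, the available finite termination theorems for extragradient methods rely on weak sharpness of the solution set; see [1, 11, 12, 18]. For a variational inequality with a unique solution $\bar x$, this means that $\langle F(\bar x),x-\bar x\rangle\ge\sigma\|x-\bar x\|$ on $C$ for some $\sigma>0$. It forces $\bar x$ to be a vertex, so it fails for every game whose unique equilibrium is mixed. Without sharpness, the recent results for primal-dual and extragradient methods give finite identification of constraints followed by linear convergence [7, 10]. The usual finiteness argument for Kelley's method [9] on polyhedral functions does not apply either, because here the possible cuts form a continuum.

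Nevertheless, keeping the cuts makes the method finite on a large class of problems. Using Linesearch 3 or 4 of [16], with the unit step tried first, we obtain the following results.

1. The method is finite whenever $-F$ is monotone and $S_D\ne\emptyset$. This covers all solvable skew problems. For every other $F$, it is infinite for some $C$ and $d$ with $S_D\neq\emptyset$ (Theorem 4.1).
2. For solvable skew problems with $d=0$, a restarted version stops within $32\kappa^2\max\{4n,\ln(2R/\delta)\}$ iterations. Here $\kappa$ is an error bound constant, $R$ is the initial distance to $S_E$, and $\delta$ is an identification radius at the limit. The original method stops within $32n\kappa^2$ iterations if it starts within this radius (Theorem 5.1).
3. For solvable skew problems, the projection may be replaced by any bounded choice of points in the shrinking sets (Theorem 5.2). One such choice finds the solution nearest to the starting point in finitely many iterations.
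4. Let $d=0$ and let $F$ be continuously differentiable. With Linesearch 3, an infinite run converges multistep superlinearly if its limit is an isolated solution with an error bound and the Jacobian there is negative semidefinite along the optimal face (Theorem 6.1).

These results count iterations, each of which requires a projection onto a polyhedron. Affine problems can of course be solved exactly by methods designed for them, such as pivoting. The method studied here only evaluates $F$ and is never told that it is affine.

Section 2 recalls the algorithm and some polyhedral facts. Section 3 treats a general projection scheme whose cuts pass through a common point. Finite termination is characterized in Sect. 4 and quantified in Sect. 5. Smooth problems are studied in Sect. 6, and Sect. 7 contains examples.

## 2 Preliminaries

For a nonempty closed convex set $D$, we write $P_D$ for the projection onto $D$ and $N_D(x)$ for the normal cone at $x$. Recall that

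$$\|P_Dx-u\|^2\le\|x-u\|^2-\|P_Dx-x\|^2\qquad\forall u\in D. \tag{2.1}$$

Let $\varphi$ be equal to $d$ on $C$ and to $+\infty$ elsewhere. For $x\in C$ put

$$p(x)=\arg\min_{y\in C}\Big\{f(x,y)+\tfrac12\|y-x\|^2\Big\}.$$

This is the proximal point of $\varphi$ at $x-F(x)$. Hence $p$ is continuous, and $y=p(x)$ is characterized by

$$\xi:=x-y-F(x)\in\partial\varphi(y). \tag{2.2}$$

In particular, $p(x)=x$ if and only if $x\in S_E$. The subgradient inequality for $\xi$ gives

$$f(x,y)\le-\|x-y\|^2\qquad\text{and}\qquad f(y,u)\ge\langle F(y)+\xi,u-y\rangle\quad\forall u\in C. \tag{2.3}$$

For arbitrary $x$ and $y$ we have $f(x,y)+f(y,x)=-\langle F(x)-F(y),x-y\rangle$. So $-F$ is monotone on $C$ exactly when

$$f(x,y)+f(y,x)\ge0\qquad\forall x,y\in C. \tag{2.4}$$

For a skew problem, equality holds in (2.4), and therefore $S_D=S_E$.

With Linesearch 3 or 4, Algorithm 1 of [16] reads as follows (see [16, Remark 5.2] for the form of the cut).

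**Algorithm 1**

*Step 0* Choose $x^0\in C$ and $\alpha,\rho\in(0,1)$. Set $k=0$.

*Step 1* Compute $y^k=p(x^k)$ and $r^k=x^k-y^k$. If $r^k=0$, stop.

*Step 2* Let $z^k$ be the first of the points $z=x^k-\alpha^mr^k$, $m=0,1,\dots$, that satisfies

$$f(z,x^k)-f(z,y^k)\ge\rho\|r^k\|^2\qquad\text{(Linesearch 3)}$$

or, in the other version,

$$f(z,x^k)-f(z,y^k)+f(x^k,y^k)\ge-\rho\|r^k\|^2\qquad\text{(Linesearch 4)}.$$

Choose any $s^k\in\partial d(x^k)$ and put

$$g^k=F(z^k)+s^k,\qquad h_k(u)=f(z^k,x^k)+\langle g^k,u-x^k\rangle,\qquad H_k=\{u\mid h_k(u)\le0\}.$$

*Step 3* Put $C_k=C\cap H_0\cap\dots\cap H_k$ and $x^{k+1}=P_{C_k}x^k$. Increase $k$ by one and return to Step 1.

As in [16, Sect. 5], the linesearches begin with $m=0$, that is, with $z=y^k$. This is essential here (see Example 3). When $d=0$, Linesearch 3 coincides with Linesearch 1 of [16], and Linesearch 4 corresponds to the method of [19].

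We write $\xi^k=r^k-F(x^k)\in\partial\varphi(y^k)$. By (2.3), both linesearches ensure that

$$f(z^k,x^k)>f(z^k,y^k). \tag{2.5}$$

Moreover, $f(z^k,u)-h_k(u)=d(u)-d(x^k)-\langle s^k,u-x^k\rangle$, so that

$$h_k(u)\le f(z^k,u),\quad\text{with equality if } s^k\in\partial d(u). \tag{2.6}$$

In particular, $S_D\subset H_k$.

**Theorem 2.1** ([16], Theorems 3.1 and 5.1) *If $S_D\ne\emptyset$, Algorithm 1 is well defined. If it does not stop, then $\{x^k\}$ converges to a point $\bar x\in S_E$ that belongs to every $C_k$.*

The next proposition is a form of the identification property studied by Burke and Moré [5].

**Proposition 2.1** *For each $\bar x\in S_E$ there is $\delta>0$ such that every $x\in C$ with $\|x-\bar x\|\le\delta$ satisfies*

$$N_C(x)\subset N_C(\bar x),\qquad\partial d(x)\subset\partial d(\bar x),\qquad f(\bar x,p(x))=0.$$

*Proof* Let $\psi$ be a polyhedral convex function that is finite at $a$. For $x$ near $a$, the affine pieces and the constraints active at $x$ are active at $a$. Hence $\partial\psi(x)\subset\partial\psi(a)$, which gives the two inclusions.

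The conjugate $\varphi^*$ is also polyhedral [14, Theorem 19.2]. As $x\to\bar x$, the vector $\xi$ in (2.2) tends to $-F(\bar x)\in\partial\varphi(\bar x)$. So, for $x$ near $\bar x$,

$$p(x)\in\partial\varphi^*(\xi)\subset\partial\varphi^*(-F(\bar x)).$$

The last set consists of the minimizers of $f(\bar x,\cdot)$ on $C$, and the minimum value is $0$. □

Any such $\delta$ is called an *identification radius* at $\bar x$. We also need two classical error bounds.

**Proposition 2.2**

(i) (Hoffman [8]) *If a linear function $\ell$ attains its minimum $\ell_*$ over $C$ on the set $E$, there is $\theta>0$ such that $\operatorname{dist}(x,E)\le\theta(\ell(x)-\ell_*)$ for all $x\in C$.*

(ii) (Robinson [13]) *If $F$ is affine, $d=0$ and $S_E\ne\emptyset$, then for each bounded set $B\subset C$ there is $\gamma\ge1$ such that $\operatorname{dist}(x,S_E)\le\gamma\|x-p(x)\|$ for all $x\in B$.*

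Finally, comparing volumes shows that a set of unit vectors of $\mathbb R^n$ with mutual distances at least $\varepsilon$ has at most $(1+2/\varepsilon)^n$ elements. We call this the *packing bound*.

## 3 A general projection scheme

In this section $D$ is a polyhedron and $h_0,h_1,\dots$ are arbitrary affine functions. We consider a finite or infinite sequence such that

$$x^0\in D,\qquad x^{k+1}=P_{D_k}x^k,\qquad D_k=\{u\in D\mid h_i(u)\le0,\ 0\le i\le k\}. \tag{3.1}$$

We first assume that some point $\bar x\in D$ satisfies the following conditions:

$(K_1)$ $h_k(\bar x)=0$ for all $k$;

$(K_2)$ $N_D(x^k)\subset N_D(\bar x)$ for all $k$.

**Proposition 3.1** *Under $(K_1)$ and $(K_2)$, we have $\langle x^j-\bar x,x^k-\bar x\rangle\le\|x^k-\bar x\|^2$ for all $j\le k$.*

*Proof* Let $i<k$. All constraints being affine, the optimality conditions for the projection give

$$x^i-x^{i+1}=\nu+\sum_{l\le i}\lambda_l\nabla h_l,\qquad\nu\in N_D(x^{i+1}),\quad\lambda_l\ge0.$$

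By $(K_2)$, $\langle\nu,x^k-\bar x\rangle\le0$. By $(K_1)$, $\langle\nabla h_l,x^k-\bar x\rangle=h_l(x^k)$, and this is nonpositive because $l<k$. Hence $\langle x^i-x^{i+1},x^k-\bar x\rangle\le0$. Summing over $i=j,\dots,k-1$ yields $\langle x^j-x^k,x^k-\bar x\rangle\le0$, which is the claim. □

Thus two errors of very different sizes make an angle that is almost right or obtuse. There is little room for such vectors in $\mathbb R^n$. To quantify this, we use the standard inequality between the rank, trace and Frobenius norm of a Gram matrix (see, e.g., [2]).

**Proposition 3.2** *Assume $(K_1)$ and $(K_2)$, and let $q\in(0,1)$. Let $k_1<\dots<k_N$ be such that the numbers $\varepsilon_i=\|x^{k_i}-\bar x\|$ are positive and $\varepsilon_{i+1}\le q\varepsilon_i$. Then*

$$N\le2n\,\frac{1+q}{1-q}.$$

*Proof* Let $G$ be the Gram matrix of the unit vectors $e_i=(x^{k_i}-\bar x)/\varepsilon_i$. By Proposition 3.1, $G_{il}\le\varepsilon_l/\varepsilon_i\le q^{l-i}$ for $i\le l$. So the positive entries of each row have sum at most $(1+q)/(1-q)$.

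The sum of all entries is $\|\sum_ie_i\|^2\ge0$. Hence the negative entries have total absolute value at most that of the positive ones. Since $|G_{il}|\le1$, we get

$$\sum_{i,l}G_{il}^2\le\sum_{i,l}|G_{il}|\le2N\,\frac{1+q}{1-q}.$$

On the other hand, $G$ has trace $N$ and at most $n$ nonzero eigenvalues. The Cauchy–Schwarz inequality gives $N^2\le n\sum_{i,l}G_{il}^2$, and the result follows. □

With $q=1/2$, this says that the error cannot be halved $6n$ times without vanishing.

**Theorem 3.1** *Let an infinite sequence of the form (3.1) converge to $\bar x$. If $h_k(\bar x)=0$ for all large $k$, then $x^k=\bar x$ for all large $k$.*

*Proof* The point $\bar x$ belongs to every $D_k$. Among the inequalities describing $D$ and the inequalities $h_i\le0$, only finitely many are strict at $\bar x$. Choose $l\ge1$ so large that all of these occur in the description of $D_{l-1}$ and are strict at $x^k$ for every $k\ge l$.

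The tail $\{x^k\}_{k\ge l}$ is of the form (3.1), with $D_{l-1}$ in place of $D$, and it satisfies $(K_1)$ and $(K_2)$. If infinitely many of its terms differed from $\bar x$, we could select $6n+1$ of them, each with at most half the error of the preceding one. This contradicts Proposition 3.2. □

*Remark 3.1* Theorem 3.1 is related to the known fact that a Fejér monotone sequence approaches its limit along normal directions [3]. In Sect. 5 we need the quantitative information in Proposition 3.2.

## 4 A characterization of finite termination

We now show that, under (2.4), the cuts of Algorithm 1 eventually pass through the limit.

**Proposition 4.1** *Let $-F$ be monotone on $C$, and apply Steps 1 and 2 to any $x^k\in C\setminus S_E$. Then*

(i) *$z^k=y^k$;*

(ii) *if $\bar x\in S_E\cap H_k$ and $\|x^k-\bar x\|\le\delta$, where $\delta$ is an identification radius at $\bar x$, then $h_k(\bar x)=0$.*

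*Proof* By (2.4) and (2.3), $f(y^k,x^k)\ge-f(x^k,y^k)\ge\|r^k\|^2$. Since $f(y^k,y^k)=0$, both linesearches accept $m=0$.

In the situation of (ii), Proposition 2.1 gives $s^k\in\partial d(\bar x)$ and $f(\bar x,y^k)=0$. Using (2.6) and (2.4), we obtain

$$0\ge h_k(\bar x)=f(y^k,\bar x)\ge-f(\bar x,y^k)=0.$$

□

In the opposite direction, a single pair of points violating (2.4) produces an infinite run.

**Proposition 4.2** *If $-F$ is not monotone on $\mathbb R^n$, there are a segment $C$, a linear function $d$ and a point $x^0\in C$ such that $S_D\neq\emptyset$ and Algorithm 1 does not stop.*

*Proof* There are $a\in\mathbb R^n$, a unit vector $v$ and $T>0$ such that the function

$$\psi(t)=\langle F(a+tv)-F(a),v\rangle$$

is positive at $T$. Let $t^*$ be its largest zero in $[0,T]$, so that $\psi>0$ on $(t^*,T]$. Take $d(x)=-\langle F(a),x\rangle$ and $C=\{a+tv\mid t^*\le t\le T\}$, and identify $C$ with $[t^*,T]$. Then $f(t,\tau)=\psi(t)(\tau-t)$ and $S_E=S_D=\{t^*\}$.

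Start from $x^0=T$, and suppose that $x^0,\dots,x^k>t^*$. For $i\le k$ we have $y^i<x^i$. So (2.5) gives $\psi(z^i)>0$, that is, $z^i>t^*$. By (2.6), $C_k=[t^*,\min_{i\le k}z^i]$. The projection of $x^k$ onto this interval is again larger than $t^*$. By induction, no iterate is a solution. □

**Theorem 4.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and use Linesearch 3 or 4. The following statements are equivalent.*

(a) *The mapping $-F$ is monotone.*

(b) *For every polyhedron $C$ and every convex piecewise linear $d$ with $S_D\ne\emptyset$, and for every $x^0\in C$, Algorithm 1 stops at a solution after finitely many iterations.*

*For a given $C$, the conclusion of (b) only requires $-F$ to be monotone on $C$.*

*Proof* Proposition 4.2 shows that (b) implies (a). Now let $-F$ be monotone on $C$, let $S_D\neq\emptyset$, and suppose that the algorithm does not stop. By Theorem 2.1, $x^k\to\bar x\in S_E$, and $\bar x\in H_k$ for all $k$. By Proposition 4.1, $h_k(\bar x)=0$ for all large $k$. Theorem 3.1 then gives $x^k=\bar x$ for some $k$. The algorithm stops at this iterate, a contradiction. □

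**Corollary 4.1** *Algorithm 1 is finite on every skew problem with $S_E\neq\emptyset$. In particular, from any starting point in $C$, it finds an exact equilibrium of any matrix game, and an exact primal-dual solution of any linear program that has an optimal solution.*

*Remark 4.1* Let $C$ be bounded and $-F$ monotone on $C$, but do not assume $S_D\ne\emptyset$. If the run is infinite, then $\bigcap_kC_k\ne\emptyset$ by compactness, and $x^k$ converges to a point $\bar x$ of this set by [16, Theorem 3.1]. Moreover,

$$\|r^k\|^2\le h_k(x^k)\le\|g^k\|\,\|x^k-x^{k+1}\|\to0,$$

so $\bar x\in S_E$, and the same contradiction follows. Thus, after finitely many iterations, the algorithm either finds a solution or obtains $C_k=\emptyset$, which proves that $S_D=\emptyset$.

## 5 Two bounds on the number of iterations

Throughout this section the problem is skew and $S_E\neq\emptyset$. Then $z^k=y^k$ and $S_E\subset H_k$. Put

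$$\Lambda=(1+\|A\|^2)^{1/2},\qquad v^k=F(y^k)+\xi^k=(I-A)r^k.$$

We have $\langle v^k,r^k\rangle=\|r^k\|^2$ and $\|v^k\|\le\Lambda\|r^k\|$. If $u\in C$ and $f(y^k,u)\le0$, then

$$\langle v^k,u-y^k\rangle\le0\qquad\text{and}\qquad\|x^k-u\|\ge\|r^k\|/\Lambda. \tag{5.1}$$

The first inequality comes from (2.3). It implies $\|r^k\|^2\le\langle v^k,x^k-u\rangle$, which gives the second.

For the first bound we take $d=0$ and $x^0\notin S_E$. We also consider a variant that discards its cuts from time to time.

**Algorithm 1R** Proceed as in Algorithm 1, but for $k\ge1$ use $C_k=C\cap H_l\cap\dots\cap H_k$, where $l$ is the largest power of $2$ not exceeding $k$.

Let $R=\operatorname{dist}(x^0,S_E)$. Let $\gamma\ge 1$ be the constant of Proposition 2.2(ii) for the set $B=\{x\in C\mid\|x-P_{S_E}x^0\|\le R\}$, and put $\kappa=\gamma\Lambda$. If an algorithm stops, we extend its sequence by repeating the last term. The following linear rate is obtained by a standard error bound argument; compare [15].

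**Proposition 5.1** *Let $d=0$. For Algorithms 1 and 1R, the sequence $\{x^k\}$ converges to some $\bar x\in S_E$ with $\|x^0-\bar x\|\le2R$, and*

$$\|x^{k+1}-\bar x\|\le q\|x^k-\bar x\|,\qquad q=1-\frac1{8\kappa^2}.$$

*Proof* For both algorithms $S_E\subset C_k\subset C\cap H_k$. By (2.1), the iterates stay in $B$. By (5.1) with $u=x^{k+1}$, we have $\|x^{k+1}-x^k\|\ge\operatorname{dist}(x^k,S_E)/\kappa$. Hence

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\kappa^{-2}\operatorname{dist}(x^k,S_E)^2\qquad\forall u\in S_E. \tag{5.2}$$

So $\operatorname{dist}(x^k,S_E)\to0$, and the sequence has a cluster point $\bar x\in S_E$. By (5.2), it converges to $\bar x$.

For $u=P_{S_E}x^k$, (5.2) implies $\|\bar x-u\|\le\|x^k-u\|$. Therefore $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,S_E)$. Inserting this in (5.2) with $u=\bar x$ gives the contraction factor $(1-1/(4\kappa^2))^{1/2}\le q$. □

**Theorem 5.1** *Consider a solvable skew problem with $d=0$. Let $\delta$ be an identification radius at the limit $\bar x$ of the run under consideration.*

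(i) *If $\|x^0-\bar x\|\le\delta$, Algorithm 1 stops at an iteration $k\le32n\kappa^2$.*

(ii) *From any starting point, Algorithm 1R stops at an iteration*

$$k\le32\kappa^2\max\{4n,\ \ln(2R/\delta)\}.$$

*Proof* Consider consecutive iterates $x^l,\dots,x^{l+N-1}$ outside $S_E$, with $\|x^l-\bar x\|\le\delta$. Suppose that the projections leading from one to the next are made onto the sets $C\cap H_l\cap\dots\cap H_k$. These iterates form a sequence of type (3.1) with $D=C$, and they all lie within distance $\delta$ of $\bar x$. Condition $(K_1)$ holds by Proposition 4.1(ii), and $(K_2)$ holds by the definition of $\delta$. Propositions 3.2 and 5.1 give

$$N\le2n\,\frac{1+q}{1-q}<32n\kappa^2. \tag{5.3}$$

Taking $l=0$ proves (i).

For (ii), put $K=8\kappa^2\max\{4n,\ln(2R/\delta)\}$, and let $l$ be the power of $2$ with $K\le l<2K$. Then $\|x^l-\bar x\|\le2Rq^l\le\delta$. If $x^{2l}\notin S_E$, then (5.3) applies to $x^l,\dots,x^{2l}$ and gives $l+1<32n\kappa^2\le l$, which is impossible. So the algorithm has stopped by iteration $2l<4K$. □

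*Remark 5.1* Proposition 5.1 alone gives accuracy $\varepsilon$ after $O(\kappa^2\ln(R/\varepsilon))$ iterations. Theorem 5.1 shows that, after identification, the logarithm can be replaced by $n$ and the solution is then exact. The radius $\delta$ plays the role of the nondegeneracy measure in [10]. Like that measure, it depends on the limit when the solution is not unique. If $C$ is an affine subspace, every $\delta>0$ is an identification radius, so (i) holds for all starting points.

*Remark 5.2* The order $n$ cannot be improved. Let $J$ be the rotation $J(x_1,x_2)=(-x_2,x_1)$. Take $n$ even, $C=\mathbb R^n$, $b=0$ and

$$A=\operatorname{diag}(\omega_1J,\dots,\omega_{n/2}J)$$

with distinct $\omega_j\in[1,2]$. We may take $\gamma=1$, so $\kappa\le\sqrt5$. Let $x^0$ have a nonzero component in every block.

The step $x^{k+1}-x^k$ is a linear combination of the vectors $g^i=A(I-A)x^i$ with $i\le k$. Hence $x^k=\pi_k(A)x^0$ for a real polynomial $\pi_k$ of degree at most $2k$ with $\pi_k(0)=1$. If $x^k=0$, then $\pi_k$ vanishes at the $n$ eigenvalues of $A$, so $k\ge n/2$.

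In $\ell^2$, the same argument with $\omega_j=1/j$ gives an infinite run for a jointly weakly continuous $f$. So Corollary 4.1 does not extend to the Hilbert space setting of [16].

For the second bound, $d$ is again any convex piecewise linear function. The argument of Sect. 3 used the projection step. A different argument shows that, for skew problems, the cuts alone force termination.

**Theorem 5.2** *Consider a solvable skew problem and a bounded set $B\subset C$. There is an integer $N$, depending only on $f$, $C$ and $B$, with the following property. If the projection in Step 3 of Algorithm 1 is replaced by any choice of $x^{k+1}\in C_k$, and the iterates stay in $B$, then the algorithm stops at an iteration $k\le N$.*

*Proof* Sort the indices $k$ with $r^k\neq0$ into classes according to the pair of sets $(\partial d(x^k),\partial\varphi(y^k))$. Since $d$ and $\varphi$ are polyhedral, there are finitely many possible pairs. It suffices to bound the size of each class.

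Fix a class, and let $\Xi$ be the common value of $\partial\varphi(y^k)$. For $j<k$ in the class we have $s^j\in\partial d(x^k)$. So (2.6) gives $f(y^j,x^k)=h_j(x^k)\le0$, and (5.1) yields

$$\langle v^j,r^k\rangle+\langle v^j,y^k-y^j\rangle\le0,\qquad\|x^j-x^k\|\ge\|v^j\|/\Lambda^2. \tag{5.4}$$

Let $V=(\Xi-\Xi)^\perp$ and $Q=P_VAP_V$. The matrix $Q$ is skew-symmetric, so $V$ is the orthogonal sum of $W=\operatorname{range}Q$ and $Z=V\cap\ker Q$. Let $Q^\dagger$ be the inverse of $Q$ on $W$, extended by zero on $W^\perp$. It is also skew-symmetric.

Take any points $y,y'$ with $\partial\varphi(y)=\partial\varphi(y')=\Xi$. Then $\varphi(y')-\varphi(y)=\langle\xi,y'-y\rangle$ for every $\xi\in\Xi$, so $y'-y\in V$. For $v\in F(y)+\Xi$ and $v'\in F(y')+\Xi$ it follows that $P_V(v'-v)=Q(y'-y)$. Consequently,

$$P_Zv'=P_Zv,\qquad P_W(y'-y)=Q^\dagger(v'-v). \tag{5.5}$$

In particular, the vector $e=P_Zv^k$ depends only on $\Xi$, and not on the index or on the run.

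*Case 1: $e\ne0$.* By (5.4), the iterates of the class have mutual distances at least $\|e\|/\Lambda^2$. They lie in $B$, so their number is bounded independently of the run.

*Case 2: $e=0$.* By (5.5) and the skew-symmetry of $Q^\dagger$,

$$\langle v^j,y^k-y^j\rangle=\langle v^j,Q^\dagger(v^k-v^j)\rangle=\langle v^j,Q^\dagger v^k\rangle.$$

So the first inequality in (5.4) says that $\beta(r^j,r^k)\le0$, where $\beta$ is the bilinear form

$$\beta(r,r')=\langle(I-A)r,\ r'+Q^\dagger(I-A)r'\rangle.$$

This form satisfies $\beta(r,r)=\|r\|^2$. For the unit vectors $\hat r^k=r^k/\|r^k\|$ we obtain

$$1\le\beta(\hat r^j,\hat r^j-\hat r^k)\le\|\beta\|\,\|\hat r^j-\hat r^k\|.$$

By the packing bound, the class has at most $(1+2\|\beta\|)^n$ elements. □

This bound is not polynomial, but it allows any rule for selecting the next point. For instance, we can use the rule of Takahashi, Takeuchi and Kubota [17].

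**Corollary 5.1** *On a solvable skew problem, Algorithm 1 with the update $x^{k+1}=P_{C_k}x^0$ stops after finitely many iterations at $P_{S_E}x^0$.*

*Proof* Since $S_E\subset C_k$, all iterates satisfy $\|x^k-x^0\|\le\operatorname{dist}(x^0,S_E)$. By Theorem 5.2, one of them belongs to $S_E$. It must be $P_{S_E}x^0$. □

*Remark 5.3* Algorithm 2 of [16] behaves differently. It computes $u^k=P_{C_k}x^k$ and projects $x^0$ onto the intersection of $C$ with the two sets

$$\{x\mid\|u^k-x\|\le\|x^k-x\|\}\qquad\text{and}\qquad\{x\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$

On a solvable skew problem it never stops unless $x^0\in S_E$. Indeed, if $x^k\notin S_E$, then $u^k\ne x^k$, and (2.1) puts $S_E$ in the interior of the first set. If $x^{k+1}$ were a solution, it would therefore be the projection of $x^0$ onto the intersection of $C$ with the second set alone. But that projection is $x^k$.

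## 6 Superlinear convergence

In this section $d=0$ and Linesearch 3 is used. When (2.4) holds only to first order at the limit, the cuts pass close to the limit, though not necessarily through it. This is enough for a multistep superlinear rate.

**Theorem 6.1** *Let $d=0$ and $S_D\ne\emptyset$. Suppose that Algorithm 1 with Linesearch 3 generates an infinite sequence with limit $\bar x$, and that $F$ is continuously differentiable near $\bar x$. Let $V$ be the subspace parallel to the affine hull of the optimal face*

$$E=\{x\in C\mid\langle F(\bar x),x-\bar x\rangle=0\}.$$

*Assume that*

(a) *$\langle F'(\bar x)w,w\rangle\le0$ for all $w\in V$;*

(b) *there is $\gamma>0$ such that $\|x-\bar x\|\le\gamma\|x-p(x)\|$ for all $x\in C$ near $\bar x$.*

*Then there is an integer $N$ such that $\|x^{k+N}-\bar x\|=o(\|x^k-\bar x\|)$. If $F'$ is Lipschitz continuous near $\bar x$, then $\|x^{k+N}-\bar x\|=O(\|x^k-\bar x\|^2)$.*

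*Proof* We may assume that $\bar x=0$. Write $\bar F=F(0)$ and $A=F'(0)$. All indices below are taken sufficiently large. By Theorem 2.1 and (2.1), $\|x^k\|$ is nonincreasing. Since $p$ is Lipschitz continuous near $0$, both $\|y^k\|$ and $\|r^k\|$ are $O(\|x^k\|)$. Proposition 2.1 gives $y^k\in E$ and $\xi^k\in N_C(y^k)\subset N_C(0)$. Hence

$$\langle\bar F,y^k\rangle=\langle\xi^k,y^k\rangle=0. \tag{6.1}$$

*Step 1: the unit step is accepted.* Write $r^k=a+a'$ with $a\in V$ and $a'\perp V$. By Proposition 2.2(i) and (6.1),

$$\|a'\|\le\operatorname{dist}(x^k,E)\le\theta\langle\bar F,r^k\rangle.$$

Put $\tau_k=2\theta\|A\|\,\|r^k\|$, which tends to $0$. By (a),

$$\langle Ar^k,r^k\rangle\le\langle Aa,a'\rangle+\langle Aa',r^k\rangle\le\tau_k\langle\bar F,r^k\rangle. \tag{6.2}$$

We claim that $\nu^k=\xi^k+\tau_k\bar F$ belongs to $N_C(0)$. This cone is described by finitely many inequalities $\langle t_i,\cdot\rangle\le0$, and it contains $-\bar F$. If $\langle t_i,\bar F\rangle=0$, then $\langle t_i,\nu^k\rangle=\langle t_i,\xi^k\rangle\le0$. Otherwise $\langle t_i,\nu^k\rangle\to-\langle t_i,\bar F\rangle<0$. This proves the claim.

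Put $w^k=F(y^k)+\nu^k$. Since $\langle\nu^k,y^k\rangle=0$ by (6.1), the claim gives

$$f(y^k,u)\ge\langle w^k,u-y^k\rangle\qquad\forall u\in C. \tag{6.3}$$

Continuous differentiability gives $w^k=r^k-Ar^k+\tau_k\bar F+o(\|r^k\|)$. Together with (6.2), this yields, for some constant $c>0$,

$$\|w^k\|\le c\|x^k\|,\qquad\langle w^k,r^k\rangle\ge(1-o(1))\|r^k\|^2. \tag{6.4}$$

Taking $u=x^k$ in (6.3) and recalling that $\rho<1$, we see that $z^k=y^k$.

*Step 2: the cuts pass close to the limit.* Put $\eta_k=\langle w^k,y^k\rangle/\|x^k\|^2$. We have $\langle w^k,y^k\rangle=\langle F(y^k),y^k\rangle$, which is nonnegative because $0\in H_k$. By (6.1) and (a),

$$\langle F(y^k),y^k\rangle\le\langle F(y^k)-\bar F-Ay^k,y^k\rangle.$$

Hence $0\le\eta_k\to0$. If $F'$ is Lipschitz continuous, then $\eta_k=O(\|x^k\|)$.

*Step 3: conclusion.* Let $j<k$. Since $x^k\in C\cap H_j$, (6.3) gives $\langle w^j,x^k\rangle\le\eta_j\|x^j\|^2$. By Step 2, (6.4) and (b),

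$$\langle w^j,x^j\rangle\ge\langle w^j,r^j\rangle\ge\frac{\|x^j\|^2}{2\gamma^2}.$$

For the unit vectors $e^k=x^k/\|x^k\|$ it follows that

$$c\|e^j-e^k\|\ge\frac{\langle w^j,e^j-e^k\rangle}{\|x^j\|}\ge\frac1{2\gamma^2}-\eta_j\frac{\|x^j\|}{\|x^k\|}.$$

Fix an integer $N\ge(1+8c\gamma^2)^n$. By the packing bound, for each $l$ there are $j<k$ in $\{l,\dots,l+N\}$ with $c\|e^j-e^k\|<1/(4\gamma^2)$. For this pair, $\|x^k\|\le4\gamma^2\eta_j\|x^j\|$. Since the norms are nonincreasing,

$$\|x^{l+N}\|\le4\gamma^2\Big(\sup_{j\ge l}\eta_j\Big)\|x^l\|.$$

Both assertions now follow from Step 2. □

For unconstrained problems, strong monotonicity rules out this behavior.

**Proposition 6.1** *Let $C=\mathbb R^n$ and $d=0$. Let $F$ be strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$, and let $\bar x$ be its zero. Then Algorithm 1 with Linesearch 3 satisfies*

$$\|x^{k+1}-\bar x\|\ge\rho(\mu/L)^2\|x^k-\bar x\|.$$

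*Proof* Here $r^j=F(x^j)$, so the linesearch gives $\|F(z^j)\|\ge\rho\|F(x^j)\|\ge\rho\mu\|x^j-\bar x\|$. For $j\le k$, the distance from $\bar x$ to the boundary of $H_j$ is

$$\frac{\langle F(z^j),z^j-\bar x\rangle}{\|F(z^j)\|}\ge\frac{\mu}{L^2}\|F(z^j)\|\ge\rho\frac{\mu^2}{L^2}\|x^k-\bar x\|,$$

where we used $\|x^j-\bar x\|\ge\|x^k-\bar x\|$. Since $x^k\notin H_k$, the point $x^{k+1}$ lies on the boundary of some $H_j$ with $j\le k$. □

## 7 Examples

**Example 1** Let $C=\mathbb R^2$, $d=0$ and $F(x)=Jx$, with $J$ as in Remark 5.2. The unique solution $0$ is not weakly sharp. The classical extragradient and proximal point steps are invertible linear maps, so they never reach it from another point.

In Algorithm 1 we have $g^k=x^k+Jx^k$, $H_k=\{u\mid\langle g^k,u\rangle\le0\}$ and $P_{H_k}x^k=\frac12(x^k-Jx^k)$. So the variant that keeps only the last cut [16, Theorem 5.2] does not stop either. With all cuts kept, the run from $(1,0)$ is as follows.

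| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $8x^k$ | $(8,0)$ | $(4,-4)$ | $(0,-4)$ | $(-2,-2)$ | $(-2,0)$ | $(-1,1)$ | $(0,0)$ |
| direction of $g^k$ | $(1,1)$ | $(1,0)$ | $(1,-1)$ | $(0,-1)$ | $(-1,-1)$ | $(-1,0)$ | |

For $k\le4$, the point $P_{H_k}x^k$ satisfies all the earlier cuts. The next cut gives $C_5=\{0\}$.

**Example 2** Let $C=[-1,1]^2\times[0,1]$, $d=0$ and $F(x)=(-x_2,\,x_1,\,1-x_3^3)$. Then $-F$ is monotone and $0\in S_D$, so Algorithm 1 is finite from every starting point. The point $(0,0,1)$ lies in $S_E\setminus S_D$. Thus Theorem 4.1 covers problems that are neither affine nor pseudo-monotone.

**Example 3** The four linesearches of [16] share one convergence theorem, but they differ with respect to termination.

Linesearch 2 requires $f(z^k,y^k)<0$, so it never accepts $z^k=y^k$. For $C=[0,1]$, $f(x,y)=y-x$ and $x^0=1$, its cuts are $\{u\le z^k+\varepsilon_k\}$ with $z^k>0$ and $\varepsilon_k\ge0$. All iterates are therefore positive, whereas the solution is $0$. The same happens for the other linesearches if they are started at $m=1$.

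Linesearch 1 tests $\langle g,r^k\rangle\ge\rho\|r^k\|^2$ for a chosen $g\in F(z)+\partial d(z)$, and uses the cut $\{u\mid\langle g,u-z^k\rangle\le0\}$. Let $C=[-1,1]$, $F=0$, $d=|\cdot|$ and $x^0=1$, so that $y^k=0$. If the subgradient chosen at $0$ is $0$, the unit step is always rejected and $x^{k+1}=z^k>0$.

Hence, on solvable skew problems, Linesearches 3 and 4 always give finite termination. Linesearch 1 gives it when $d=0$ but not in general, and Linesearch 2 can fail even when $d=0$.

**Example 4** Polyhedrality cannot be dropped. Let $C$ be the unit disc, $d=0$ and $F\equiv b\ne0$. The values $\langle b,y^k\rangle$ decrease, so $C_k=C\cap H_k$. Since $x^k-y^k=b+\xi^k\in N_{C_k}(y^k)$, we get $x^{k+1}=y^k$, a positive multiple of $x^k-b$. If $x^0$ is not a multiple of $b$, no iterate equals the solution $-b/\|b\|$.

**Example 5** Let $C=\mathbb R^2$, $d=0$ and

$$F(x)=(1+\|x\|^2)Jx+\|x\|^4x.$$

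Then $S_E=S_D=\{0\}$, $F'(0)=J$ and $\|F(x)\|\ge\|x\|$. The mapping is not monotone on any neighborhood of $0$, because $\langle F'(x)w,w\rangle=-2t^2+6t^4$ for $x=(t,0)$ and $w=(1,-1)$.

By (2.5), $z^k\neq0$, so $h_k(0)=-\|z^k\|^6<0$. Thus $0$ is interior to every $C_k$, and the run from any $x^0\ne0$ is infinite. By Theorem 6.1, with Linesearch 3 its convergence is $N$-step quadratic for some $N$.

## 8 Conclusion

On polyhedral problems with a dual solution, the shrinking projection extragradient method with Linesearch 3 or 4 is always finite exactly when $-F$ is monotone. The old cuts, which were kept in [16] to dispense with monotonicity, therefore also make the method exact for matrix games and linear programs.

Three quantitative questions remain open. Our global bound linear in $n$ uses restarts, and we do not know whether it holds without them. We have not determined the best dependence on $\kappa$. Finally, the integer $N$ obtained in Theorem 6.1 is exponential in $n$, and we do not know whether an $N$ linear in $n$ suffices.
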